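# Approval Times in Place of Shadow Variables: Decision Making with One-sided Feedback under a Sequential Review Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose outcomes are seen only for approved applicants and the decision maker has private information. Identifying the value of a decision rule then usually requires an instrument or a shadow variable. We show that, under a sequential review model, the time taken to approve can replace both. The reviewer watches a Lévy evidence score that has a Brownian part, has no upward jumps, and is exponentially tilted by an increasing function of the outcome. During an initial window she approves when the score reaches a continuous boundary, and she does not reject instantly. The evidence law, link, clock, boundary, rejection rule and outcome distribution are all unknown and may depend on every covariate.

Without times, this model allows every strictly increasing selection probability. With times, the value of every rule is identified if the outcome is not purely discrete and the boundary is curved. For Brownian evidence, four outcome values suffice and curvature is unnecessary. For Brownian evidence with finitely many strata, finitely many (at least four) outcome values, a Lipschitz clock and a curved Lipschitz boundary, we evaluate and learn rules at a polynomial rate. The rate is root-$n$ if nobody is rejected during the initial window.

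## 1 Introduction

A lender learns what a loan earns only by granting it. Employers and admissions offices are in the same position. To evaluate a new decision rule from their records, one must recover the outcomes of the rejected applicants, although past decisions were based on information that the records omit.

The paper *A Shadow Variable Approach to Causal Decision Making with One-sided Feedback* (Anonymous; henceforth SV) does this with a covariate that predicts the outcome but is independent of the decision given the outcome. Under a completeness condition, SV identify the value of every rule. Under a parametric selection model, they estimate it efficiently. The difficulty is to find such a covariate, because decision makers have every reason to use good predictors. Bücker (2026) shows that a characteristic used by an optimizing scorer cannot satisfy the exclusion restriction, and finds no usable shadow variable in two credit data sets.

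We ask whether the value can be identified when no covariate is excluded from anything. We use a feature of decision problems that SV leave aside: a decision results from a review, and the duration of the review can be logged.

Suppose the reviewer approves when her accumulated evidence reaches a threshold, which may move over time. The time of approval then reveals her private evidence, up to an unknown relabeling. We show that, when the threshold is curved, the joint law of outcomes and times among approved applicants determines the population outcome law up to a finite-dimensional tilt. By analytic continuation, the same law also determines, up to that tilt, the approval probability of hypothetical applicants who are better than anyone in the data. This probability must tend to one, which removes the tilt. The hypothetical applicants need not exist, and the reviewer need not act optimally.

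The paper makes three contributions. **First**, we prove nonparametric identification in a sequential review model with exponentially tilted Lévy evidence and no upward jumps. The result needs a curved boundary and an outcome that is not purely discrete (Theorem 3.4). It needs no instrument, shadow variable, completeness condition or exploration. **Second**, for Brownian evidence we remove the curvature condition and allow outcomes with as few as four values. Binary outcomes are covered when covariates that affect only the drift generate at least five drift values (Theorem 3.5). Examples show that curvature in the first result, and a condition on the number of values in the second, cannot simply be dropped. **Third**, in the finite Brownian setting with a curved Lipschitz boundary and a Lipschitz clock, we evaluate and learn decision rules at a polynomial rate. The rate is root-$n$ when rejections require a minimum review time (Theorem 4.2).

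## 2 Preliminaries

Let $\mathbf X$ be the covariates and $A\in\{0,1\}$ the historical decision, with $A=1$ for approval. Let $Y=Y(1)$ be the outcome under approval, and assume $\mathbb E|Y|<\infty$. Following SV, the value of a rule $\pi:\mathcal X\to[0,1]$ is

$$V_1(\pi)=\mathbb E\{Y\pi(\mathbf X)\}.$$

Let $T$ be the duration of the review. We observe independent copies of $\mathbf O=(\mathbf X,A,AY,AT)$. Rejection times are not needed. Fix a known window length $t_0>0$, and let $D=A\,\mathbb I(T\le t_0)$ indicate an early approval.

Evidence is described by a Lévy process $\xi$ with a nonzero Brownian part and no upward jumps. Favorable evidence thus accumulates gradually, while red flags may arrive suddenly. Let $Q_0$ be its law, let $\kappa(\lambda)=\log\mathbb E_{Q_0}e^{\lambda\xi_1}$, and let $I$ be the interior of the set where $\kappa$ is finite. We use the following standard facts (Kyprianou, 2014).

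* The set $I$ is an interval containing $(0,\infty)$. On it $\kappa$ is real analytic and strictly convex, and $\kappa(\lambda)/\lambda\to\infty$ as $\lambda\to\infty$.
* For $\lambda\in I$, the martingale $\exp\{\lambda\xi_r-\kappa(\lambda)r\}$ is the density process of another Lévy law $Q_\lambda$ with respect to $Q_0$.

A larger $\lambda$ means a higher drift and fewer red flags. We call the evidence *Brownian* if $\kappa(\lambda)=\lambda^2/2$, so that $Q_\lambda$ is Brownian motion with drift $\lambda$.

## 3 Identification from Approval Times

Write $\mathbf X=(\mathbf U,\mathbf Z)$. The component $\mathbf Z$ may be empty, and the reader may take it to be empty until Theorem 3.5(b).

**Assumption 3.1** For each value of $\mathbf U$ there are an evidence law as in Section 2, a continuous strictly increasing clock $\tau$ with $\tau(0)=0$, a continuous boundary $b$ with $b(0)>0$, and a rejection rule $R$, with the following properties.

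(i) Given $(\mathbf X,Y)$, the process $\xi$ has law $Q_{\theta(\mathbf X,Y)}$, where the link $\theta$ takes values in $I$ and is strictly increasing in $Y$. The reviewer's score is $S_t=\xi_{\tau(t)}$.

(ii) $R\in[0,\infty]$ is a stopping time of the score, possibly with independent randomization. With $H=\inf\{t:S_t\ge b(t)\}$, we have $D=\mathbb I(H\le t_0,\ H<R)$, and $T=H$ when $D=1$.

(iii) For some $a>0$, $R\ge\min\bigl(a,\ \inf\{t:S_t\le-a\}\bigr)$.

None of $\kappa,\theta,\tau,b,R,a$ is known. Condition (iii) says that a rejection takes either some time or some adverse evidence. Rejections may otherwise be path dependent, random or mistaken. Decisions made after $t_0$ are unrestricted.

The Brownian case contains the sequential test of Wald (1947) for a drift, the basic diffusion model of Ratcliff (1978), and the moving-boundary models of Fudenberg et al. (2018). The unknown clock also allows persistent noise. For example, suppose the raw evidence is $(\theta+\epsilon)t+B_t$, where $B$ is a Brownian motion and $\epsilon\sim N(0,\sigma^2)$ is independent noise. Dividing by $1+\sigma^2t$ gives a Brownian score with the bounded clock $t/(1+\sigma^2t)$. So the reviewer need not be able to learn the outcome even in unlimited time.

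Without the times, the model says nothing about the strength or shape of monotone selection.

**Proposition 3.2** *For any law of $(\mathbf X,Y)$ and any $\varphi(\mathbf x,y)\in(0,1)$ that is strictly increasing in $y$, some Brownian model satisfying Assumption 3.1 has $\mathbb P(A=1\mid\mathbf X,Y)=\varphi(\mathbf X,Y)$.*

To see this, approve at $+1$, reject at $-1$, and set $\theta=\frac12\operatorname{logit}\varphi$. Brownian motion with drift $\theta$ reaches $+1$ first with probability $1/(1+e^{-2\theta})=\varphi$.

The next lemma describes what the times add. Fix $\mathbf U$, let $G$ be the conditional law of $W=(\mathbf Z,Y)$, and define

$$\nu(dt)=Q_0(D=1,\ T\in dt),\qquad \Lambda(\lambda)=Q_\lambda(D=1).$$

**Lemma 3.3** *Under Assumption 3.1,*

$$\mathbb P(W\in dw,\ T\in dt,\ D=1\mid\mathbf U)=e^{\theta(w)b(t)-\kappa(\theta(w))\tau(t)}\,G(dw)\,\nu(dt).\tag{1}$$

*Moreover, for all sufficiently large $\lambda$,*

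$$\Lambda(\lambda)=\int e^{\lambda b(t)-\kappa(\lambda)\tau(t)}\,\nu(dt)\in[1-2e^{-a\lambda},\,1].\tag{2}$$

We call the boundary *curved* if the law of $(b(T),\tau(T))$ among early approvals is not concentrated on a line, and *straight* otherwise. When $\theta$ takes at least three values, curvature is a property of the observed law: the log odds ratio between $W$ and $T$ in (1) has rank two. The optimal boundary for a Gaussian prior and a constant cost of time is positive and tends to zero (Fudenberg et al., 2018), so it is curved on a long enough window.

**Theorem 3.4** *Let Assumption 3.1 hold. Suppose that, almost surely, the boundary is curved and the law of $Y$ given $\mathbf X$ is not purely atomic. Then every model that satisfies Assumption 3.1 and gives the same law of $\mathbf O$ has the same law of $(\mathbf X,Y)$. In particular, $V_1(\pi)$ is identified for every $\pi$, and so is the optimal rule $\mathbb I\{\mathbb E(Y\mid\mathbf X)>0\}$.*

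The competing model may differ from the true one in all of $\kappa,\theta,\tau,b$ and $R$. The outcomes may fill an arbitrarily short interval, and all approval probabilities may be bounded away from one.

For Brownian evidence we can say more. Below, "takes at least $k$ values" means that the law is not concentrated on $k-1$ points.

**Theorem 3.5** *Let Assumption 3.1 hold with Brownian evidence and any boundary, curved or straight. Suppose that one of the following holds almost surely:*

*(a) given $\mathbf X$, the outcome takes at least four values;*

*(b) given $\mathbf X$, the outcome takes at least two values, and given $\mathbf U$, the drift $\theta(\mathbf X,Y)$ takes at least five values.*

*Then the law of $(\mathbf X,Y)$, and hence every $V_1(\pi)$, is identified among Brownian models satisfying Assumption 3.1.*

Part (b) covers binary outcomes. The variable $\mathbf Z$ must not affect the clock, the boundary or the rejection rule. It need not be a shadow variable, since it may change the drift, and thereby the approval probability, given the outcome.

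## 4 Decision Evaluation and Learning

The identification argument uses the limit in (2), which is governed by the fastest approvals. These are exponentially rare, so one might expect only logarithmic rates. We show that better rates hold in the following setting.

**Assumption 4.1** The evidence is Brownian, $\mathbf U$ takes finitely many values, and $\theta$ depends only on $(\mathbf U,Y)$. In each stratum of $\mathbf U$:

(i) $Y$ takes the values $y_1<\dots<y_l$, each with positive probability, where $4\le l<\infty$;

(ii) the boundary is curved, and $b$ and $\tau$ are Lipschitz on $[0,t_0]$;

(iii) the probabilities $p_i(t)=\mathbb P(Y=y_i\mid T=t,D=1,\mathbf U)$ given by (1) are at least $2\varepsilon$ on $[0,t_0]$, for a known $\varepsilon>0$.

If $\mathbf X$ is discrete with finite support, we may take $\mathbf U=\mathbf X$, so that nothing is excluded. Otherwise the remaining covariates are excluded from the early review, but they need not predict the outcome. Some $\varepsilon$ as in (iii) always exists.

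Fix a stratum $\mathbf u$ and absorb $\mathbb I(\mathbf U=\mathbf u)$ into $D$. Put $g_i=\mathbb P(\mathbf U=\mathbf u,Y=y_i)$ and $\theta_i=\theta(\mathbf u,y_i)$. A change of units allows us to take $\theta_1=0$ and $\theta_4=1$ (Appendix B.4). With $L_i(p)=\log(p_i/p_1)$, equation (1) gives

$$L_i\{p(t)\}=L_i(g)+\theta_ib(t)-\theta_i^2\tau(t)/2.\tag{3}$$

We recover $g$ in four steps. Functions of $p$ inside expectations are evaluated at $p(T)$.

**Step 1: drifts.** The covariance matrix of $(L_2,L_3,L_4)$ given $D=1$ has rank two. Let $(c_2,c_3,c_4)$ be the eigenvector for its smallest eigenvalue, and set $c_1=-c_2-c_3-c_4$. Then $\sum c_i=\sum c_i\theta_i=\sum c_i\theta_i^2=0$, so $c_i\propto1/\prod_{j\le4,\,j\ne i}(\theta_i-\theta_j)$. In terms of the gaps $d_i=(\theta_{i+1}-\theta_i)/(\theta_4-\theta_1)$,

$$\frac{c_1}{c_3}=\frac{d_2d_3}{d_1},\qquad\frac{c_4}{c_2}=\frac{d_1d_2}{d_3},\qquad d_1+d_2+d_3=1.\tag{4}$$

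The product of the two ratios gives $d_2$, and their quotient gives $d_3/d_1$. Hence the gaps, and in particular $\theta_2=d_1$, are smooth functions of the eigenvector.

**Step 2: coordinates.** Let $q(p)=(q_1,q_2)$ solve

$$\theta_2q_1-\theta_2^2q_2/2=L_2(p),\qquad q_1-q_2/2=L_4(p).$$

By (3), $q\{p(t)\}=q^*+(b(t),\tau(t))$, where $q^*=q(g)$ is the unknown starting point of the review.

**Step 3: starting point.** There are two versions.

*Scenario I (general rejections).* By Lemma 3.3,

$$M(\lambda):=\mathbb E\{Dp_1e^{\lambda q_1-\lambda^2q_2/2}\}=g_1e^{\lambda q_1^*-\lambda^2q_2^*/2}\Lambda(\lambda).\tag{5}$$

For a small constant $c>0$, fit a quadratic to $\log M$ at $\lambda=jc\log n$, $j=1,2,3$. Its coefficients approximate $\log g_1$, $q_1^*$ and $-q_2^*/2$.

*Scenario II (minimum review time, $R>t_0$).* Let $k(z,r)$ be the $N(0,r)$ density at $z$ when $r>0$, and zero when $r\le0$. Put

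$$v=\mathbb E(q_2\mid D=1),\qquad z_j=j+\frac{2\log(1/\varepsilon)}{\theta_2(1-\theta_2)}.$$

Appendix B.5 proves the exact identity

$$\mathbb E\{Dp_1k(z_j-q_1,\ v-q_2)\}=g_1k(z_j-q_1^*,\ v-q_2^*),\qquad j=1,2,3.\tag{6}$$

These are three values of a scaled Gaussian density. They determine $(g_1,q^*)$ smoothly.

**Step 4: other outcomes.** Regress $L_i$ on $(1,q_1,q_2)$ given $D=1$. By (3) the fit is exact, and its value at $q^*$ is $\log(g_i/g_1)$.

For the sample version, divide $[0,t_0]$ into $J=\lceil n^{1/3}\rceil$ equal bins. Let $N_j$ be the number of early approvals in bin $j$. Let $\widehat p^{(j)}$ be their outcome frequencies, projected onto $\mathcal P_\varepsilon=\{p:\sum_ip_i=1,\ \min_ip_i\ge\varepsilon\}$. Replace each $\mathbb E\{D\Psi(p)\}$ above by

$$\widehat{\mathbb E}\Psi=\sum_{j=1}^J\frac{N_j}{n}\Psi(\widehat p^{(j)}),$$

and compute conditional moments as ratios. In (5) only, omit the bins with $N_j<\sqrt n$. Where a step is undefined, use an arbitrary value. This gives estimates $\widehat g_{\mathbf u,i}$.

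Let $\bar\pi_{\mathbf u,i}$ be the average of $\pi(\mathbf X)$ over the early approvals with $\mathbf U=\mathbf u$ and $Y=y_i$. Define

$$\widehat V_1(\pi)=\sum_{\mathbf u,i}y_i\,\widehat g_{\mathbf u,i}\,\bar\pi_{\mathbf u,i},\qquad\widehat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\widehat V_1(\pi).$$

**Theorem 4.2** *Let Assumptions 3.1 and 4.1 hold, and let $\Pi$ be a countable class of deterministic rules with finite VC dimension.*

*(i) In Scenario I, for every sufficiently small $c$ there is $\gamma>0$ such that $\sup_{\pi\in\Pi}|\widehat V_1(\pi)-V_1(\pi)|=O_p(n^{-\gamma})$.*

*(ii) In Scenario II, this supremum is $O_p(n^{-1/2})$, and $\sqrt n\{\widehat V_1(\pi)-V_1(\pi)\}$ converges to a centered normal law for each $\pi$.*

*In both cases, the same rate bounds the regret $\sup_{\pi\in\Pi}V_1(\pi)-V_1(\widehat\pi)$.*

Since $\widehat V_1(\pi)$ is a weighted sum of the values $\pi(\mathbf X_i)$, the rule $\widehat\pi$ can be computed by weighted classification, as in Proposition 4.3 of SV. We make no claim of semiparametric efficiency.

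## 5 Examples and Limitations

The following examples show that identification can fail outside Theorems 3.4 and 3.5. Both reviewers approve at $+1$ and reject at or below $-1$. Let $\nu_0$ be the law of the exit time of standard Brownian motion from $(-1,1)$, restricted to exit at $+1$. By symmetry and change of measure, the exit laws at $\pm1$ under drift $\lambda$ are $e^{\pm\lambda-\lambda^2r/2}\nu_0(dr)$.

### 5.1 A Binary Outcome without Covariates

Let $Y=1$ with probability $p$ and $Y=-3$ otherwise, with Brownian drifts $\mu>0$ and $-\mu$ respectively. The exit time is independent of $(A,Y)$. Choose the clock so that $T$ is standard exponential. With $\varphi=1/(1+e^{-2\mu})$, the observed law depends only on $p\varphi$ and $(1-p)(1-\varphi)$.

Thus $(p,\varphi)=(0.6,0.9)$ and $(0.9,0.6)$ are indistinguishable, even if rejection times are recorded. They give $\mathbb EY=-0.6$ and $\mathbb EY=0.6$, and so opposite optimal decisions.

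### 5.2 A Straight Boundary with Jumps

Let $\tau(t)=t$. For $m\in\{3,4\}$, let $\xi$ be Brownian motion plus jumps of size $-m$ at rate $e^{5m}$. Every jump causes a rejection. Under $Q_\lambda$, approval times therefore have law

$$e^{\lambda-\rho_m(\lambda)t}\nu_0(dt),\qquad\rho_m(\lambda)=\lambda^2/2+e^{m(5-\lambda)}.$$

Near $5$, the function $h=\rho_4^{-1}\circ\rho_3$ is well defined, with $h(5)=5$ and $h'(5)=2$. So $\delta(y)=5+y-h(5+y)$ is strictly decreasing near zero and vanishes at zero. Choose a uniform law $G$ on a short interval around zero such that $\int e^\delta dG=1$.

Compare the model with $m=3$, link $5+y$ and outcome law $G$ to the model with $m=4$, link $h(5+y)$ and outcome law $e^\delta G$. They give the same law of $\mathbf O$ but different mean outcomes.

### 5.3 Limitations

The model requires an accurately recorded review time and a boundary that is fixed given the covariates, which may include the reviewer's identity. Random queueing delays, unrecorded variation in the boundary, and upward jumps are not covered. We do not settle the Brownian case with three outcome values and a curved boundary. Estimation with continuous outcomes or with jumps also remains open.

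## References

Abbring, J. H. Mixed hitting-time models. *Econometrica*, 80, 2012.

Alho, J. M. Adjusting for nonresponse bias using logistic regression. *Biometrika*, 77, 1990.

Alós-Ferrer, C., Fehr, E., and Netzer, N. Time will tell: Recovering preferences when choices are noisy. *Journal of Political Economy*, 129, 2021.

Anonymous. A shadow variable approach to causal decision making with one-sided feedback. Manuscript.

Bücker, M. The price of a weak shadow variable: Inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695, 2026.

Chamberlain, G. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32, 1986.

Chan, D. C., Gentzkow, M., and Yu, C. Selection with variation in diagnostic skill: Evidence from radiologists. *Quarterly Journal of Economics*, 137, 2022.

Chen, H., Simchi-Levi, D., and Xiong, R. AI-generated measurements for identification and inference with missing data: A weak shadow variable approach. arXiv:2602.16061, 2026.

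D'Haultfœuille, X. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154, 2010.

D'Haultfœuille, X. and Maurel, A. Another look at the identification at infinity of sample selection models. *Econometric Theory*, 29, 2013.

Echenique, F., Fallah, A., Huang, B., and Jordan, M. I. Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987, 2026.

Fortet, R. Les fonctions aléatoires du type de Markoff associées à certaines équations linéaires aux dérivées partielles du type parabolique. *Journal de Mathématiques Pures et Appliquées*, 22, 1943.

Fudenberg, D., Newey, W., Strack, P., and Strzalecki, T. Testing the drift-diffusion model. *Proceedings of the National Academy of Sciences*, 117, 2020.

Fudenberg, D., Strack, P., and Strzalecki, T. Speed, accuracy, and the optimal timing of choices. *American Economic Review*, 108, 2018.

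Goodman, L. A. The analysis of cross-classified data having ordered and/or unordered categories. *Annals of Statistics*, 13, 1985.

Kyprianou, A. E. *Fluctuations of Lévy Processes with Applications*. Second edition. Springer, 2014.

Lakkaraju, H., Kleinberg, J., Leskovec, J., Ludwig, J., and Mullainathan, S. The selective labels problem. In *KDD*, 2017.

Li, W., Miao, W., and Tchetgen Tchetgen, E. Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *Journal of the Royal Statistical Society B*, 85, 2023.

Rambachan, A. Identifying prediction mistakes in observational data. *Quarterly Journal of Economics*, 139, 2024.

Ratcliff, R. A theory of memory retrieval. *Psychological Review*, 85, 1978.

Wald, A. *Sequential Analysis*. Wiley, 1947.

## A Related Work

**Shadow variables and selective labels.** Nonparametric identification with a shadow variable rests on an exclusion restriction, together with completeness (D'Haultfœuille, 2010; SV) or a representer condition (Li et al., 2023). Without such a condition one generally obtains bounds (Chen et al., 2026). The selective labels literature mainly uses variation across decision makers (Lakkaraju et al., 2017; Chan et al., 2022; Rambachan, 2024). Our results apply to one decision maker at one covariate value. In surveys, callback records play a role similar to our times, under stability restrictions on the response model (Alho, 1990).

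**Decision times.** Response times have been used to recover preferences (Alós-Ferrer et al., 2021), the drift and boundary of a diffusion model (Fudenberg et al., 2020), and the mean of heterogeneous drifts (Echenique et al., 2026). Those results do not concern a selectively observed outcome tied to the evidence by an unknown link. The closest work in technique is Abbring (2012), who identifies duration models driven by Lévy processes without upward jumps. He too uses the absence of overshoot and analyticity. His thresholds are constant in time and are shifted by covariates, and there is no unknown competing rejection rule.

**Borrowed tools.** Equation (1) is Wald's likelihood ratio identity. Its log-bilinear form is that of the association models of Goodman (1985). Equation (6) is the first-passage equation of Fortet (1943). Using a limit in which selection disappears is the idea of identification at infinity (Chamberlain, 1986; D'Haultfœuille & Maurel, 2013). That literature needs extreme individuals to be present in the population. Here the limit is taken along a curve continued analytically from the data.

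## B Technical Proofs

### B.1 Proof of Lemma 3.3

The process $S_t-b(t)$ starts below zero and has no upward jumps. Hence $H>0$, and $S_H=b(H)$ when $H<\infty$. Apply optional stopping to the density process at the bounded stopping time $\min(H,t_0)$. This gives

$$Q_\lambda(D=1,\ T\in dt)=e^{\lambda b(t)-\kappa(\lambda)\tau(t)}\nu(dt),$$

which proves (1) and the equality in (2).

Let $t'=\min(a,t_0)/2$ and $\bar b=\max_{[0,t_0]}b$. If $\xi$ stays above $-a$ and $S_{t'}\ge\bar b$, then $H\le t'<a\le R$, so $D=1$.

Under $Q_\lambda$ we have $\mathbb Ee^{-\lambda\xi_r}=e^{-\kappa(\lambda)r}$. For large $\lambda$, the process $e^{-\lambda\xi_r}$ is therefore a nonnegative supermartingale. The maximal inequality and Markov's inequality give

$$1-\Lambda(\lambda)\le e^{-a\lambda}+e^{\lambda\bar b-\kappa(\lambda)\tau(t')}.$$

The last term is eventually at most $e^{-a\lambda}$, because $\kappa(\lambda)/\lambda\to\infty$. $\square$

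### B.2 Comparing Two Models

Consider two models with the same observed law, and mark the second with tildes. Fix a value of $\mathbf U$ at which their conditional observed laws agree. Write

$$\eta(\lambda)=(\lambda,-\kappa(\lambda)),\qquad e(w)=\eta(\theta(w)),\qquad s(t)=(b(t),\tau(t)).$$

The exponential factor in (1) is positive, and $\nu\neq0$ by (2). So $G$ and $\widetilde G$ are equivalent, as are $\nu$ and $\widetilde\nu$. With $\alpha=\log(d\widetilde G/dG)$ and $\beta=\log(d\widetilde\nu/d\nu)$,

$$\langle\widetilde e(w),\widetilde s(t)\rangle+\alpha(w)+\beta(t)=\langle e(w),s(t)\rangle\qquad G\otimes\nu\text{-a.e.}\tag{7}$$

Our goal is to show $\alpha=0$.

**Lemma B.1** *Suppose the first model is curved and $\theta(W)$ takes at least three values.*

*(i) The second model is curved, and there is an invertible affine map $F$ of $\mathbb R^2$ such that $\widetilde e=F(e)$ on a set $\mathcal W_0$ of full $G$-measure.*

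*(ii) Suppose also that $F(\eta(\lambda))=\widetilde\eta(f(\lambda))$ for all large $\lambda$, where $f(\lambda)\to\infty$. Then $\widetilde G=G$.*

*Proof.* By Fubini's theorem, for $\nu$-almost every $t$, equation (7) holds for $G$-almost every $w$. By curvature we can choose three such times $t_1,t_2,t_3$ with noncollinear $s(t_j)$. They can be chosen inside any prescribed set of full $\nu$-measure. Let $\mathcal W_0$ consist of the $w$ for which (7) holds at these three times and at $\nu$-almost every $t$. By strict convexity of $\kappa$, the set $e(\mathcal W_0)$ contains three noncollinear points.

Let $K$ be the invertible matrix with rows $s(t_j)-s(t_1)$, $j=2,3$, and define $\widetilde K$ in the same way. Taking differences in (7) gives

$$\widetilde K\widetilde e(w)=Ke(w)+\text{constant},\qquad w\in\mathcal W_0.$$

The right side is not confined to a line, so $\widetilde K$ is invertible. This proves both claims in (i).

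Equation (7) at $t_1$ now shows that $\alpha(w)=\ell(e(w))$ on $\mathcal W_0$, for an affine function $\ell:\mathbb R^2\to\mathbb R$. For $\nu$-almost every $t$, the identity

$$\langle F(x),\widetilde s(t)\rangle+\ell(x)+\beta(t)=\langle x,s(t)\rangle$$

holds at three noncollinear points $x$. Both sides are affine, so it holds for all $x\in\mathbb R^2$. Put $x=\eta(\lambda)$, exponentiate, and integrate against $\nu$. Under the hypothesis of (ii), this gives

$$e^{\ell(\eta(\lambda))}\,\widetilde\Lambda(f(\lambda))=\Lambda(\lambda).$$

By (2), $\ell(\eta(\lambda))=\ell_0+\ell_1\lambda-\ell_2\kappa(\lambda)$ tends to zero. Since $\kappa(\lambda)/\lambda\to\infty$, we obtain $\ell_2=0$, then $\ell_1=0$, then $\ell_0=0$. Thus $\alpha=0$. $\square$

### B.3 Proof of Theorem 3.4

Absorb $\mathbf Z$ into $\mathbf U$, so that $W=Y$. Lemma B.1(i) applies. Write $F(\eta(\lambda))=(f(\lambda),f_2(\lambda))$. Both coordinates are real analytic on $I$. It remains to verify the hypothesis of Lemma B.1(ii).

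The set $E=\theta(\mathcal W_0)$ is uncountable, because $G$ is not purely atomic and $\theta$ is injective. It therefore contains one of its accumulation points, say $\lambda_*$. For $\lambda=\theta(y)\in E$,

$$f(\lambda)=\widetilde\theta(y)\in\widetilde I,\qquad f_2(\lambda)=-\widetilde\kappa(f(\lambda)).$$

Let $I_*$ be the connected component of $\lambda_*$ in the open set $\{\lambda\in I:f(\lambda)\in\widetilde I\}$. The analytic function $f_2+\widetilde\kappa\circ f$ has zeros accumulating at $\lambda_*$, so it vanishes on $I_*$. That is,

$$F\circ\eta=\widetilde\eta\circ f\qquad\text{on }I_*.\tag{8}$$

The left side has a nowhere vanishing derivative, so $f'\ne0$ on $I_*$. Both links are strictly increasing, so $f$ is strictly increasing on $E$. Hence $f'>0$ on $I_*$.

Suppose $I_*$ had a finite right endpoint $\lambda_1$. Both $I$ and $\widetilde I$ are unbounded above. So $\lambda_1\in I$, and $f(\lambda_1)\ge f(\lambda_*)$ lies in $\widetilde I$. This contradicts the definition of $I_*$, and so (8) holds on $[\lambda_*,\infty)$.

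Finally, $f(\lambda)\to\infty$. Otherwise the right side of (8) would be bounded on $[\lambda_*,\infty)$, whereas the left side is not.

Lemma B.1(ii) gives $\widetilde G=G$ for almost every $\mathbf X$. The law of $\mathbf X$ is observed, which completes the proof. $\square$

### B.4 Proof of Theorem 3.5

For $\sigma>0$ and $h\in\mathbb R$, the substitution

$$(S,\theta,\tau,b)\mapsto\bigl(\sigma(S-h\tau),\ (\theta-h)/\sigma,\ \sigma^2\tau,\ \sigma(b-h\tau)\bigr)\tag{9}$$

turns a Brownian model into another with the same decisions, times and outcomes. Assumption 3.1(iii) persists with a smaller $a$, by continuity of $\tau$ at zero. Under condition (a), absorb $\mathbf Z$ into $\mathbf U$.

**Curved boundary.** Lemma B.1(i) applies, with $\eta(\lambda)=\widetilde\eta(\lambda)=(\lambda,-\lambda^2/2)$. By Lemma B.1(ii), it suffices to find an increasing affine $f$ with $F\circ\eta=\eta\circ f$.

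Under (a), choose $y_1<\dots<y_4$ in $\mathcal W_0$. The map $F$ preserves the affine dependence among the four points $e(y_i)$. By (4), this dependence determines the normalized gaps. Hence $\widetilde\theta(y_i)=f(\theta(y_i))$ for an increasing affine $f$. The quadratic maps $F\circ\eta$ and $\eta\circ f$ agree at four points, so they are equal.

Under (b), write $F\circ\eta=(f,f_2)$, a pair of polynomials of degree at most two. The polynomial $f_2+f^2/2$ has degree at most four and at least five roots, so it is zero. Hence $f$ is affine and $F\circ\eta=\eta\circ f$. The set $\mathcal W_0$ contains two points with the same $\mathbf z$ and different outcomes. Both links increase in the outcome, so $f$ is increasing.

**Straight boundary.** For any $\delta>0$, the part of the integral (2) over $t\ge\delta$ tends to zero as $\lambda\to\infty$. So $\nu$ charges every interval $(0,\delta)$. It follows that the line carrying $s$ has the form $b=b_0+h\tau$, with $b_0=b(0)>0$. By (9), we may assume $b=b_0$ $\nu$-almost everywhere.

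The drift $\widetilde\theta$ takes at least three values. Under (a), this follows from strict monotonicity. Under (b), taking the difference of (7) at two times shows that $\theta^2$ is a function of $\widetilde\theta$, and $\theta^2$ takes at least three values. Lemma B.1(i), with the models exchanged, shows that the second model cannot be curved. So we may also assume $\widetilde b=\widetilde b_0>0$ almost everywhere. Equation (7) becomes

$$\widetilde\theta(w)\widetilde b_0-\widetilde\theta(w)^2\widetilde\tau(t)/2+\alpha(w)+\beta(t)=\theta(w)b_0-\theta(w)^2\tau(t)/2.\tag{10}$$

Take the difference of (10) at two points $w$ with different values of $\theta^2$. This shows that $\widetilde\tau$ is almost everywhere an affine function of $\tau$. The slope is positive, and letting $t\downarrow0$ shows that the intercept is zero. By (9), we may assume $\widetilde\tau=\tau$ almost everywhere.

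Taking the difference of (10) at two times now gives $\widetilde\theta^2=\theta^2+d$ for a constant $d$. The variables in (10) then separate, so for a constant $C$,

$$\alpha(w)+\widetilde\theta(w)\widetilde b_0-\theta(w)b_0=C=d\,\tau(t)/2-\beta(t).$$

Substituting this expression for $\beta$ into (2) yields

$$\widetilde\Lambda\bigl(\sqrt{\lambda^2+d}\bigr)=\exp\bigl\{\widetilde b_0\sqrt{\lambda^2+d}-b_0\lambda-C\bigr\}\,\Lambda(\lambda).$$

By (2), the exponent tends to zero exponentially fast. It equals

$$(\widetilde b_0-b_0)\lambda-C+\frac{\widetilde b_0d}{2\lambda}+O(\lambda^{-3}),$$

so $\widetilde b_0=b_0$ and $C=d=0$. Therefore $|\widetilde\theta|=|\theta|$ and $\alpha=b_0(\theta-\widetilde\theta)$.

Thus $\alpha$ can be nonzero only where $\theta+\widetilde\theta=0$. For each $\mathbf z$, this sum is strictly increasing in $y$ and so vanishes at no more than one $y$. Both models give $\mathbf Z$ its observed law, so $\int e^{\alpha(\mathbf z,y)}G(dy\mid\mathbf z)=1$ for almost every $\mathbf z$. Hence $\alpha=0$ at the exceptional point too, whenever that point has positive conditional mass. $\square$

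### B.5 Proof of Theorem 4.2

Let $\mathbb P_n$ denote the sample average, and let $\mathbf e_Y\in\{0,1\}^l$ be the indicator vector of the outcome.

**Lemma B.2** *If $\Psi$ is smooth on a neighborhood of $\mathcal P_\varepsilon$, then*

$$\widehat{\mathbb E}\Psi=\mathbb P_n\bigl[D\{\Psi(p(T))+\nabla\Psi(p(T))^\top(\mathbf e_Y-p(T))\}\bigr]+O_p(n^{-2/3}).$$

*Proof.* Let $\check p^{(j)}$ be the unprojected frequency vector in bin $j$, and let $\bar p^{(j)}=\mathbb E(\mathbf e_Y\mid D=1,\ T\in\text{bin }j)$. Then

$$\Psi(\widehat p^{(j)})=\Psi(\bar p^{(j)})+\nabla\Psi(\bar p^{(j)})^\top(\check p^{(j)}-\bar p^{(j)})+O(\|\check p^{(j)}-\bar p^{(j)}\|^2).$$

If $\|\check p^{(j)}-\bar p^{(j)}\|\le\varepsilon$, the projection is inactive and this is Taylor's theorem. Otherwise it follows from boundedness. Since $\mathbb E\{N_j\|\check p^{(j)}-\bar p^{(j)}\|^2\}\le1$, the remainders contribute $O_p(J/n)$ in total.

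This gives the stated expansion with $\bar p^{(j)}$ in place of $p(T)$. By (3), $p$ is Lipschitz. Replacing $\bar p^{(j)}$ by $p(T)$ therefore changes each summand by a term of size $O(J^{-1})$. By Taylor's theorem, this term has mean $O(J^{-2})$. The average changes by $O_p(J^{-2}+J^{-1}n^{-1/2})$. $\square$

Lemma B.2 shows that the estimated first and second moments of the $L_i$ are asymptotically linear. The smallest eigenvalue in Step 1 is simple, and the regression in Step 4 is nonsingular by curvature. By the delta method, $\widehat\theta_2$, $\widehat v$ and the regression coefficients are asymptotically linear too.

**Scenario I.** Apply Hoeffding's inequality conditionally on the early approval times, and use the Lipschitz property of $p$. Uniformly over the retained bins and over $t$ in bin $j$, we obtain $\|\widehat p^{(j)}-p(t)\|=O_p(n^{-1/5})$. The same bound holds for the estimated coordinates $q$. Hence, for the three values of $\lambda$ used,

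$$\widehat M(\lambda)=\{1+O_p(n^{-1/6})\}\,e^{\lambda q_1^*-\lambda^2q_2^*/2}\ \mathbb P_n\bigl[D\,\mathbb I(\text{retained})\,p_1(T)e^{\lambda b(T)-\lambda^2\tau(T)/2}\bigr].$$

Each summand is at most $n^{3c\bar b}$, and at most $J\sqrt n$ observations are omitted. The last average is therefore $g_1\Lambda(\lambda)+O_p(n^{3c\bar b-1/6})$.

Let $c<1/(18\bar b)$ and $\gamma=\min(ac,\ 1/6-3c\bar b)$. By (2),

$$\log\widehat M(\lambda)=\log g_1+\lambda q_1^*-\lambda^2q_2^*/2+O_p(n^{-\gamma}).$$

Quadratic interpolation at $\lambda_n,2\lambda_n,3\lambda_n$ with $\lambda_n\ge1$ changes each coefficient by at most a constant times the largest error in the values. So $(g_1,q^*)$ is estimated at rate $n^{-\gamma}$. By Step 4, so is every $g_i$.

**Scenario II.** We first prove (6). Solving Step 2 gives

$$q_1=\frac{L_2-\theta_2^2L_4}{\theta_2(1-\theta_2)}.$$

On $\mathcal P_\varepsilon$ we have $|L_i|\le\log(1/\varepsilon)$, so $z_j-q_1\ge1$. In particular, $z_j-q_1^*\ge\bar b+1$. Also, $r_0:=v-q_2^*=\mathbb E\{\tau(T)\mid D=1\}$ lies in $(0,\tau(t_0))$.

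A Brownian path that is above $\bar b$ at operational time $r_0$ has already met the boundary. Since $R>t_0$, that applicant was approved. The strong Markov property therefore gives

$$k(z,r_0)=\int k\{z-b(t),\ r_0-\tau(t)\}\,\nu(dt)$$

for almost every $z>\bar b$. Both sides are continuous there, so the identity holds for every $z>\bar b$. Because $\theta_1=0$, equation (1) gives $\mathbb E\{Dp_1(T)\psi(T)\}=g_1\int\psi\,d\nu$ for bounded $\psi$. This proves (6).

The function $k$ is infinitely differentiable on $\{z\ne0\}$, including at $r=0$. The integrands in (6) are thus smooth jointly in $p\in\mathcal P_\varepsilon$ and in $(\theta_2,v)$ near the truth. Expand them to first order in $(\widehat\theta_2,\widehat v)$, with remainder $O_p(n^{-1})$. Then apply Lemma B.2 to the integrands and their parameter derivatives. It follows that the estimated left sides of (6) are asymptotically linear. By the delta method, so are $\widehat g_1$, $\widehat q^*$ and all the $\widehat g_i$.

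**Values and regret.** Under Assumption 4.1, $D$ is independent of $\mathbf X$ given $(\mathbf U,Y)$. So $\bar\pi_{\mathbf u,i}$ is a ratio of sample means that estimates $\mathbb E\{\pi(\mathbf X)\mid\mathbf U=\mathbf u,Y=y_i\}$, and its denominator has a positive limit. It is asymptotically linear for each $\pi$. By the VC inequality, its error is $O_p(n^{-1/2})$ uniformly over $\Pi$.

Summing over the finitely many pairs $(\mathbf u,i)$ proves both uniform bounds. The central limit theorem gives the normal limit in (ii). Finally,

$$\sup_{\pi\in\Pi}V_1(\pi)-V_1(\widehat\pi)\le2\sup_{\pi\in\Pi}|\widehat V_1(\pi)-V_1(\pi)|.\qquad\square$$
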